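# A Square-Root Law for Rank Deficiency in Matrix Time Series CP-factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Du, Huang and Yao (2024) identify rank-deficient loadings of a CP-factor model from the kernel of a linear system on symmetric matrices. When that system fails, one can lift it to symmetric tensors of order $m$. We ask how large $m$ must be in the worst case, given the number $k$ of ranks that the loadings have lost. For every model that some lift identifies, order $\lfloor\sqrt{k+1}\rfloor+2$ suffices, whatever the number $d$ of factors. Order $\lfloor\sqrt{k+1}\rfloor+1$ is sometimes necessary. The lifted system can be solved in $2^{O(\sqrt k)}d^{O(1)}$ operations, and the exponent $\sqrt k$ is optimal under the randomized exponential time hypothesis. The resulting one-pass estimator has the convergence rate of the original one without its rank condition.

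## 1 Introduction

Factor models summarize a large matrix time series by a few latent series. In the CP-factor model (Chang et al., 2023), each latent series enters through a rank-one matrix:
$$Y_t=A\,\mathrm{diag}(\mathbf x_t)B^\top+\varepsilon_t .$$
Here $A=(\mathbf a_1,\dots,\mathbf a_d)\in\mathbb R^{p\times d}$ and $B=(\mathbf b_1,\dots,\mathbf b_d)\in\mathbb R^{q\times d}$ have unit columns, and $\varepsilon_t$ is white noise. Let $d_1$ and $d_2$ be the ranks of $A$ and $B$. We call
$$k=d-\max(d_1,d_2)$$
the *deficiency* of the model.

Chang, Du, Huang and Yao (2024), hereafter CDHY, allow $k>0$. Following De Lathauwer (2006), they linearize the $2\times2$ minors into a matrix $\Omega$ and recover the loadings when $\mathrm{rank}(\Omega)=d(d-1)/2$. They show that no estimator is uniformly consistent over all models violating this condition. Individual models can violate it and still be identifiable. Ye and Yau (2026) give an example, check identifiability by Gröbner bases, and estimate by maximizing a non-concave quasi-likelihood.

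The matrix $\Omega$ is the first member of a hierarchy of linear systems (Domanov and De Lathauwer, 2017; see Telen and Vannieuwenhoven, 2022, for a bigraded version). Johnston et al. (2023) and Dastidar et al. (2025) analyze the first member for generic inputs. The closest worst-case result is Theorem 1.10 of Derksen et al. (2024): for spaces of $d_1\times d_2$ matrices with no rank-one element, the order needed is $\min(d_1,d_2)$. That number is close to $d$ when both loading matrices have nearly full rank, although $\Omega$ itself suffices at full rank.

This suggests a question: what does each lost rank cost? One might expect one more order for each. We show that the order grows only like $\sqrt k$ and does not depend on $d$. In particular, loadings can be recovered in polynomially many operations for deficiency up to $O(\log^2d)$, with no genericity or incoherence assumption.

Section 2 sets up the problem and Section 3 states the square-root law. Section 4 gives the estimator, Section 5 the computational cost, and Section 6 the convergence rate. All proofs are in the supplementary material.

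*Notation.* Spaces of matrices are complex, and $\top$ involves no conjugation. We identify $uv^\top$ with $u\otimes v$. The Frobenius norm is $\|\cdot\|$ and the Khatri–Rao product is $\odot$. A space of matrices has *finite type* if it contains finitely many rank-one matrices up to scale, possibly none.

## 2 Preliminary

Assume that $d\ge2$, that $B\odot A$ has rank $d$, and, after transposing if needed, that $d_1\le d_2$. Write $A=PU$ and $B=QV$, where $P$ and $Q$ have $d_1$ and $d_2$ orthonormal columns. Let $u_\ell$ and $v_\ell$ be the columns of $U$ and $V$, and put
$$C_\ell=u_\ell v_\ell^\top,\qquad \mathcal W=\mathrm{span}_{\mathbb C}(C_1,\dots,C_d).$$
CDHY show how to obtain $P$, $Q$ and a real orthonormal basis $W_1,\dots,W_d$ of $\mathcal W$ from the autocovariances of $Y_t$. It remains to find $\Theta=(\theta_1,\dots,\theta_d)$, defined by $C_\ell=\sum_i\theta_{i\ell}W_i$. The model is identifiable exactly when every real rank-one matrix in $\mathcal W$ is a multiple of some $C_\ell$.

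Let $\Psi(X,Y)$ be De Lathauwer's symmetric bilinear map, with entries
$$X_{ij}Y_{i'j'}+X_{i'j'}Y_{ij}-X_{ij'}Y_{i'j}-X_{i'j}Y_{ij'} .$$
The entries of $\Psi(X,X)$ are twice the $2\times2$ minors of $X$. For nonzero $u$ and $v$, we have $\Psi(uv^\top,Y)=0$ if and only if $Y=u\dot v^\top+\dot uv^\top$ for some $\dot u,\dot v$. Define
$$\tau=\inf_z\frac{\|\Psi(Z,Z)\|}{\max_{i<j}|z_iz_j|},\qquad Z=\sum_\ell z_\ell C_\ell,$$
where $z\in\mathbb C^d$ has at least two nonzero entries. We call the model *regular* if $\tau>0$.

## 3 Identification of $(A,B)$

### 3.1 A lifted linear system

For a symmetric tensor $H$ of order $m\ge2$ and side $d$, put
$$\Omega_mH=\Big(\sum_{i,j}H_{i\,j\,i_3\dots i_m}\Psi(W_i,W_j)\Big)_{i_3,\dots,i_m},\qquad \mathcal N_m=\ker\Omega_m,\qquad \nu_m=\dim\mathcal N_m .$$
These definitions apply to any space of matrices, and $\nu_m$ does not depend on the basis. The condition of CDHY is $\nu_2=d$.

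The tensors $\theta_\ell^{\otimes m}$ always lie in $\mathcal N_m$. If $\nu_m=d$, they span it. The matrix slices of its elements then span $\{\Theta\Gamma\Theta^\top:\Gamma\text{ diagonal}\}$, and joint diagonalization gives $\Theta$.

**Proposition 1.** *The following are equivalent.*

1. *The model is regular.*
2. *Every rank-one matrix in $\mathcal W$ is a multiple of some $C_\ell$. Moreover, for each $\ell$, the only $Y\in\mathcal W$ with $\Psi(C_\ell,Y)=0$ are the multiples of $C_\ell$.*
3. *$\nu_m=d$ for all large $m$.*
4. *$\nu_m=d$ for some $m\ge2$.*

*If $d\le(d_1-1)(d_2-1)$, the regular pairs $(U,V)$ form a nonempty Zariski-open set.*

So the regular models are exactly those that some lift identifies. The identifiable models left out have a non-real rank-one matrix in $\mathcal W$ or a tangency at some $C_\ell$. We do not treat their estimation.

### 3.2 The order of the lift

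For $s\ge0$, let $k_s$ be the minimum of $\dim\{X\in\mathcal W:\Phi X=0\}$ over all matrices $\Phi$ with $s$ rows. This is the number of degrees of freedom left after observing $s$ generic combinations of the rows of $X$.

**Theorem 1.** *Let $\mathcal W$ be any space of matrices of finite type, and let $m\ge2$. If*
$$m(m-s)>s+k_s\quad\text{for some }s\ge0,\tag{1}$$
*then $\nu_j=\nu_m$ for all $j\ge m$.*

*The inequality is sharp. For each $m\ge2$ there is a space of finite type with $m(m-s)=s+k_s$ for every $0\le s<m$, and with $\nu_m\neq\nu_{m+1}$.*

In a CP-factor model, $k_0=d$. Also $k_1=k$, because a generic row combination maps $C_\ell$ to a nonzero multiple of $v_\ell$, and so maps $\mathcal W$ onto $\mathbb C^{d_2}$. Define
$$\bar m(k)=\min\{m\geq 2:m(m-1)>k+1\}.$$
Let $m^*(k)$ be the least $m\ge2$ such that $\nu_m=d$ for every regular model of deficiency at most $k$, of any size.

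**Theorem 2.** *(i) A model of deficiency at most $k$ is regular if and only if $\nu_{\bar m(k)}=d$.*

*(ii) For each $m\ge2$ there is a regular real model with $d=m^2+m+2$, deficiency $m^2-1$, and $\nu_m>d$.*

*(iii) With $r=\lfloor\sqrt{k+1}\rfloor$,*
$$r+1\le m^*(k)\le r+2 .$$
*Moreover, $m^*(k)=r+1$ whenever $k\le r^2+r-2$.*

For example, order 3 handles every regular model with $k\le4$, and order 4 every one with $k\le10$. The condition of CDHY already fails for a regular model with $d=8$ and $k=3$. For $r^2+r-1\le k\le r^2+2r-1$, part (iii) leaves two consecutive values, and we do not decide between them.

**Remark 1.** The case $s=d_1-1$ of (1) gives the order $d_1$ of Derksen et al. (2024). The case $s=0$ gives any order $m>\sqrt d$. That case can also be deduced from Lascoux's (1978) resolution and Corollary 2.5 of Eisenbud et al. (2006), although we have not seen it stated. Neither case gives a bound in terms of $k$. Theorem 1 also gives order $s+1$ whenever $s\geq1$ row combinations determine an element of $\mathcal W$, however large $k$ is.

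## 4 Estimation

*Step 1.* Compute $\hat d_1,\hat d_2,\hat d,\hat P,\hat Q$ and $\hat W_1,\dots,\hat W_{\hat d}$ as in Sections 4.1 and 4.2 of CDHY.

*Step 2.* Set $m=\bar m(\hat d-\max(\hat d_1,\hat d_2))$. Form $\hat\Omega_m$ from the $\hat W_i$, acting on real symmetric tensors. Let $\hat{\mathcal P}$ project orthogonally onto the eigenvectors of $\hat\Omega_m^\top\hat\Omega_m$ for its $\hat d$ smallest eigenvalues.

*Step 3.* Draw standard Gaussian symmetric tensors $\xi,\xi'$ and a standard Gaussian vector $g$, independently of each other and of the data. Contract $m-2$ indices of $\hat{\mathcal P}\xi$ and $\hat{\mathcal P}\xi'$ with $g$, giving matrices $\hat G$ and $\hat G'$. Let $\hat\theta_\ell$ be the unit eigenvectors of $\hat G(\hat G')^{-1}$. If this matrix is undefined or lacks distinct real eigenvalues, choose them arbitrarily.

*Step 4.* Let $(\hat u_\ell,\hat v_\ell)$ be the leading singular vectors of $\sum_i\hat\theta_{i\ell}\hat W_i$. Set $\hat{\mathbf a}_\ell=\hat P\hat u_\ell$ and $\hat{\mathbf b}_\ell=\hat Q\hat v_\ell$.

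Step 3 is Jennrich's method (see Leurgans et al., 1993). Its eigengaps come from the Gaussian draws, so the model needs no eigengap condition for this step.

## 5 Computational cost

Written out in full, $\Omega_{\bar m(k)}$ has $d^{O(\sqrt{k+1})}$ columns. The kernels are much smaller, and for exact input each can be computed from the previous one. Below, $N$ is the bit length of a rational input, and loading columns need not be normalized. The randomized exponential time hypothesis (ETH) says that no bounded-error algorithm decides 3-SAT on $n$ variables in time $2^{o(n)}$.

**Theorem 3.** *(i) There is an absolute constant $C$ such that $\nu_m\le d^5\,2^{C\sqrt k}$ for all $m$, in every model for which $\mathcal W$ has finite type.*

*(ii) Given a basis of $\mathcal W$, one can decide regularity in $2^{O(\sqrt k)}d^{O(1)}$ arithmetic operations. In the regular case one obtains $\mathrm{span}\{\theta_\ell\theta_\ell^\top\}$ at the same cost. For rational input, a bounded-error algorithm decides regularity in time $2^{O(\sqrt k)}N^{O(1)}$.*

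*(iii) Under randomized ETH, no bounded-error algorithm distinguishes regular models from non-identifiable ones in time $2^{o(\sqrt d)}N^{O(1)}$, even when $A$ and $B$ are given. In particular, none does so in time $2^{o(\sqrt k)}N^{O(1)}$.*

## 6 Asymptotic properties

Let the sample size $n$ grow with $d,d_1,d_2$ fixed. The loadings and $p,q$ may depend on $n$. Write $W=(\mathrm{vec}\,W_1,\dots,\mathrm{vec}\,W_d)$, and define $\hat W$ in the same way.

**Condition 1.** The nonzero singular values of $A$, $B$ and $B\odot A$ are bounded away from zero.

**Condition 2.** The three ranks are estimated correctly with probability tending to one. On that event there are orthogonal matrices $O_1,O_2,O_3$ such that, for some $\epsilon_n\to0$,
$$\|\hat PO_1-P\|+\|\hat QO_2-Q\|+\|(O_2\otimes O_1)^\top\hat WO_3-W\|=O_{\rm p}(\epsilon_n).$$

**Condition 3.** $\tau$ is bounded away from zero.

**Theorem 4.** *Under Conditions 1–3, after a common permutation of the columns and changes of sign,*
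$$\max_{\ell}\big(\|\hat{\mathbf a}_\ell-\mathbf a_\ell\|+\|\hat{\mathbf b}_\ell-\mathbf b_\ell\|\big)=O_{\rm p}(\epsilon_n).$$

**Remark 2.** Conditions 1–5 of CDHY give our Condition 2 with their rate $\epsilon_n=\Pi_{1,n}+\Pi_{2,n}$, by their Theorem 1 and Proposition 9. They also give Condition 1. Indeed, in their notation the matrices $G_j$ in $\Sigma_{Y,\xi}(j)=AG_jB^\top$ are bounded, so $\lambda_{d_1}(M_1)\lesssim\sigma_{d_1}^2(A)$, and likewise for $B$.

Their Condition 6 amounts to $\|\sum_{i<j}h_{ij}\Psi(C_i,C_j)\|\ge c\max|h_{ij}|$ for all arrays $h$. Our Condition 3 asks this only for $h_{ij}=z_iz_j$, and it is strictly weaker by Theorem 2(ii). The constant in Theorem 4 comes from compactness and is not explicit.

# Supplementary Material

Let $\mathcal W\subset E\otimes F$ be a space of matrices. Let $S$ be the ring of polynomials in $(u,v)\in E\times F$, and let $S_{a,b}$ be its part of bidegree $(a,b)$. A form $x\in S_{1,0}$ gives a row combination $xX\in F$, and $y\in S_{0,1}$ gives a column combination $Xy\in E$. Let $L\subset S_{1,1}=(E\otimes F)^*$ be the annihilator of $\mathcal W$, and put $T=S/(L)$.

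Let $I$ be the ideal of $2\times2$ minors in the ring $\mathbb C[\mathcal W]$ of polynomials on $\mathcal W$. Symmetric tensors of order $m$ are the linear functionals on forms of degree $m$, and $\mathcal N_m$ is the annihilator of $I_m$. Since the minors generate all relations among the products $u_iv_j$,
$$\nu_m=\dim(\mathbb C[\mathcal W]/I)_m=\dim T_{m,m}.\tag{S.1}$$

## A Proof of Proposition 1

The proof also applies to complex $U$ and $V$.

*1 ⇒ 2.* The first assertion is immediate. Suppose that $Y=\sum_j y_jC_j$ and $\Psi(C_\ell,Y)=0$. Then $Z=C_\ell+\epsilon Y$ has $\Psi(Z,Z)=O(\epsilon^2)$, while $z_\ell z_j=\epsilon y_j+O(\epsilon^2)$ for $j\ne\ell$. Hence $y_j=0$.

*2 ⇒ 3.* The ideal $I$ defines $d$ points of $\mathbb P(\mathcal W)$, each with zero Zariski tangent space. The Hilbert polynomial of the quotient is therefore $d$, and (S.1) applies. The implication 3 ⇒ 4 is trivial.

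*4 ⇒ 1.* In the coordinates $z$, each minor is a combination of the $z_iz_j$ with $i<j$. So $I_m$ lies in the span of the monomials other than the pure powers. If $\nu_m=d$, it equals that span. Thus each $z_iz_jz_l^{m-2}$ with $i<j$ is a combination of minors whose coefficients are forms of degree $m-2$. Choosing $l$ with $|z_l|$ largest gives $|z_iz_j|\le C\|\Psi(Z,Z)\|$.

For the last claim, independence of the $C_\ell$ together with statement 4 is Zariski open, because $\nu_m\ge d$ always.

To see that the set is nonempty, we use the general position theorem (Arbarello et al., 1985, Chapter III). It says that a general hyperplane meets an irreducible nondegenerate curve in $\mathbb P^e$ transversally in at least $e$ points, any $e$ of which are independent. Apply it to a general curve section of the variety of rank-one matrices, for which $e=(d_1-1)(d_2-1)+1$. The span of any $d<e$ of the resulting points satisfies statement 2. □

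## B Proof of Theorem 1

Consider the Koszul complex of $L$, with differential
$$D:\Lambda^rL\otimes S_{a,b}\to\Lambda^{r-1}L\otimes S_{a+1,b+1}.$$
Write $H_r^{a,b}(\mathcal W)$ for its homology at $\Lambda^rL\otimes S_{a,b}$. Then $H_0^{a,b}=T_{a,b}$, and the ideal $(L)$ annihilates all homology. We use two exact sequences.

First, let $f\in S_{1,1}\setminus L$ and $\mathcal W'=\mathcal W\cap\ker f$. The complex of $L+\mathbb Cf$ is the mapping cone of multiplication by $f$. Hence
$$H_{r+1}^{a,b}(\mathcal W')\to H_r^{a,b}(\mathcal W)\xrightarrow{\,f\,}H_r^{a+1,b+1}(\mathcal W)\to H_r^{a+1,b+1}(\mathcal W')\tag{S.2}$$
is exact.

Second, let $0\ne x\in S_{1,0}$, and let $\mathcal W_x=\{X\in\mathcal W:xX=0\}$, viewed inside $\ker x\otimes F$. The sequence $0\to S\xrightarrow{x}S\to S/(x)\to0$ gives the exact sequence
$$\bar H_{r+1}^{a,b-1}\to H_r^{a,b}(\mathcal W)\xrightarrow{\,x\,}H_r^{a+1,b}(\mathcal W)\to\bar H_r^{a+1,b},\tag{S.3}$$
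where $\bar H$ is the Koszul homology of $L$ on $S/(x)$. The image of $L$ in $S/(x)$ is the annihilator of $\mathcal W_x$, and the kernel $L_0$ of this restriction acts as zero. Therefore
$$\bar H_r^{a,b}\cong\bigoplus_{j\le r}\Lambda^{r-j}L_0\otimes H_j^{a,b}(\mathcal W_x).\tag{S.4}$$

We need two lemmas, proved in Section F.

**Lemma 1.** *Suppose that $\mathcal W$ contains no rank-one matrix. Let $x_1,\dots,x_s\in S_{1,0}$ with $s\ge0$, and put $\kappa=\dim\{X\in\mathcal W:x_1X=\dots=x_sX=0\}$. If $a\ge1$, $r\ge0$ and*
$$a(b-s)>r+s+\kappa,$$
*then $H_r^{a,b}(\mathcal W)=0$. The same holds with rows and columns exchanged.*

**Lemma 2.** *If $\mathcal W\subset\mathbb C^{(m+1)\times(m+1)}$ has dimension at least $m^2$ and contains no rank-one matrix, then $\nu_j=\binom mj^2$ for all $j\geq2$.*

Let $\mathcal W$ have finite type and dimension $d\ge1$. Choose $f\notin L$ vanishing on no rank-one element of $\mathcal W$. Then Lemma 1 with $s=0$ applies to $\mathcal W'$, which has dimension $d-1$. By (S.2) with $r=0$,
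$$f:T_{a,b}\to T_{a+1,b+1}\ \text{ is bijective whenever }ab>d.\tag{S.5}$$
This proves the case $s=0$.

Now let $s\ge1$, and take generic $x_1,\dots,x_s$. They attain $k_s$, and $\mathcal W_{x_1}$ contains no rank-one matrix. Apply Lemma 1 to $\mathcal W_{x_1}$ and the $s-1$ remaining forms. For $a,b\ge m$, inequality (1) gives
$$a\{(b-1)-(s-1)\}>1+(s-1)+k_s .$$
By (S.4), both $\bar H_1^{a,b-1}$ and $\bar H_0^{a+1,b}$ vanish. So (S.3) shows that
$$x_1:T_{a,b}\to T_{a+1,b}\ \text{ is bijective whenever }a,b\ge m.\tag{S.6}$$
Fix $a>\max(m,d)$ and $i\ge0$. Using (S.6), then (S.5), then (S.6) again,
$$T_{m,m}\cong T_{a,m}\cong T_{a+i,m+i}\cong T_{m+i,m+i}.$$
Thus $\nu_{m+i}=\nu_m$.

For sharpness, take a generic subspace of dimension $m^2$ in $\mathbb C^{(m+1)\times(m+1)}$. It has codimension $2m+1$, so it misses the $2m$-dimensional projective variety of rank-one matrices. It has $k_s=m^2-s(m+1)$ for $s<m$, so that $m(m-s)=s+k_s$. By Lemma 2, $\nu_m=1$ and $\nu_{m+1}=0$. □

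## C Proof of Theorem 2

Part (i) follows from Proposition 1 and Theorem 1 with $s=1$. For (iii), part (ii) excludes every order $2\le m\le r$. Also $\bar m(k)\le r+2$, and $\bar m(k)=r+1$ when $k+1<r^2+r$. It remains to prove (ii).

Fix the following data over $\mathbb R$: a space $E=\mathbb Ce_*\oplus E_1$ with $\dim E_1=m$, a nonzero $e_0\in E_1$, and spaces $F\supset F_1\supset F_2$ of dimensions $m+3,m+2,m+1$. Write $F_1=\ker\eta$. A bar denotes the image in $\bar E_1=E_1/\mathbb Ce_0$.

*Step 1: the first $m^2-1$ factors.* Choose real $u_\ell\in E_1$ and $v_\ell\in F_1\setminus F_2$, for $\ell\le m^2-1$, with two properties.

(a) The $u_\ell\otimes v_\ell$ form a regular model, with span $\mathcal W_1$.

(b) The $\bar u_\ell\otimes v_\ell$ are independent, with span $\bar{\mathcal W}_1$, and the set
$$\{([\bar w],[v])\in\mathbb P(\bar E_1)\times\mathbb P(F_2):\bar w\otimes v\in\bar{\mathcal W}_1\}$$
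has dimension at most $m-1$.

Both properties are Zariski open, the second by semicontinuity of fibre dimension. So it suffices to satisfy each one separately. Property (a) is possible by Proposition 1, since $m^2-1=(m-1)(m+1)$.

For (b), take $\bar{\mathcal W}_1=\bigoplus_{i=1}^{m-1}\bar e_i\otimes\ker h_i$. Here the $\bar e_i$ are a basis of $\bar E_1$, and the $h_i\in F_1^*$ are independent on $F_2$. The pairs in which $\bar w$ has exactly $j$ nonzero coordinates form a set of dimension $(j-1)+(m-j)=m-1$.

The independence in (b) implies that $\mathcal W_1\cap(e_0\otimes F)=0$.

*Step 2: the other $m+3$ factors.* Consider the linear space of endomorphisms $M$ of $F$ with $MF_2\subset F_1$. We claim that a generic one satisfies
$$w\otimes v-e_0\otimes Mv\notin\mathcal W_1\qquad\text{for all }w\in E_1,\ 0\ne v\in F_2.\tag{S.7}$$
A violation requires $\bar w\otimes v\in\bar{\mathcal W}_1$. Such pairs $(w,[v])$ form a set of dimension at most $m+1$. This follows from (b) when $\bar w\ne0$, and is immediate when $\bar w=0$. For each pair, at most one value of $Mv\in F_1$ gives a violation, and prescribing it imposes $m+2$ conditions on $M$. The claim follows.

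Real $M$ with distinct real eigenvalues form a nonempty Euclidean-open subset of the real points of this linear space. Choose one that satisfies (S.7) and $MF_1\not\subset F_1$. Then
$$F_2=\{v:\eta(v)=\eta(Mv)=0\}.$$
No eigenvector lies in $F_1$, since it would lie in $F_2$ and violate (S.7) with $w=\lambda e_0$. Put
$$\mathcal W_2=\{e_*\otimes v+e_0\otimes Mv:v\in F\},\qquad\mathcal W=\mathcal W_1\oplus\mathcal W_2 .$$
The space $\mathcal W_2$ has the basis $(e_*+\lambda e_0)\otimes v$, where $(\lambda,v)$ runs over the eigenpairs of $M$. The resulting model has $d=m^2+m+2$, $d_1\le m+1$ and $d_2=m+3$. Its deficiency is $m^2-1$.

*Step 3: regularity.* We verify statement 2 of Proposition 1. A rank-one element of $\mathcal W$ with zero $e_*$-row lies in $\mathcal W_1$, where (a) applies. Any other has the form $(e_*+w)\otimes v$ with $w\otimes v-e_0\otimes Mv\in\mathcal W_1$. Applying $\eta$ gives
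$$\eta(v)w=\eta(Mv)e_0 .$$
If $\eta(v)=0$, then $v\in F_2$, contrary to (S.7). So $w=\lambda e_0$, and $e_0\otimes(\lambda v-Mv)\in\mathcal W_1$ forces $Mv=\lambda v$.

Next let $Y=(e_*+\lambda e_0)\otimes\dot v+\dot w\otimes v\in\mathcal W$, where $(\lambda,v)$ is an eigenpair. We may assume $\dot w\in E_1$. Then
$$e_0\otimes(\lambda-M)\dot v+\dot w\otimes v\in\mathcal W_1 .$$
Applying $\eta$ gives $\dot w=\mu e_0$, and hence $(M-\lambda)\dot v=\mu v$. Since $\lambda$ is simple, $\mu=0$ and $\dot v\in\mathbb Cv$.

Finally, let $Y=u_\ell\otimes\dot v+(\gamma e_*+\dot w)\otimes v_\ell\in\mathcal W$, with $\ell\le m^2-1$ and $\dot w\in E_1$. Subtracting its $\mathcal W_2$-component and applying $\eta$ gives
$$\eta(\dot v)u_\ell=\gamma\,\eta(Mv_\ell)e_0 .$$
Since $\bar u_\ell\ne0$ and $v_\ell\notin F_2$, we get $\gamma=0$. Then $Y\in\mathcal W_1$, and (a) applies.

*Step 4: failure at order $m$.* Let $\mathcal W_0=\mathcal W\cap(E\otimes F_2)$. Write $Y\in\mathcal W$ as $Y_1+e_*\otimes v+e_0\otimes Mv$ with $Y_1\in\mathcal W_1$. The condition $Y\eta=0$ consists of the two equations $\eta(v)=\eta(Mv)=0$. Given these, $Y(\eta\circ M)$ lies in $E_1$, so its vanishing adds at most $m$ equations. Therefore
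$$\dim\mathcal W_0\ge d-(m+2)=m^2 .$$
No factor has its second vector in $F_2$, so by Step 3 the space $\mathcal W_0$ contains no rank-one matrix. Lemma 2 gives a nonzero symmetric $H\in\mathcal W_0^{\otimes m}$ that is killed by $\Psi$ on its first two factors. It belongs to $\mathcal N_m(\mathcal W)$.

If $\nu_m=d$, then $H=\sum_\ell c_\ell C_\ell^{\otimes m}$ with some $c_\ell\neq0$. Contracting $m-1$ factors with the functional dual to that $C_\ell$ gives $C_\ell\in\mathcal W_0$, a contradiction. □

## D Proof of Theorem 3

We need two more lemmas, also proved in Section F.

**Lemma 3.** *Let $\mathcal K\subset E\otimes F$ have dimension $k$. There is a basis $y_1,y_2,\dots$ of $F^*$, with $y_1$ in any prescribed nonempty Zariski-open set, with the following property. For each $t\geq1$, the matrices $X\in\mathcal K$ with $Xy_1=\dots=Xy_t=0$ have all their columns in one subspace of dimension at most $k/t$.*

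**Lemma 4.** *The number of nonincreasing sequences of nonnegative integers $(n_s)_{s\ge1}$ with $n_s\le K/s$ is $2^{O(\sqrt K)}$.*

### D.1 Part (i)

Take $x_1$ generic and let $\mathcal K=\mathcal W_{x_1}$. This space has dimension $k$ and contains no rank-one matrix. Lemma 3 gives $y_1,y_2,\dots$, where we choose $y_1$ to annihilate no rank-one element of $\mathcal W$. The transposed lemma, applied in $\ker x_1\otimes F$, completes $x_1$ to a basis $x_1,x_2,\dots$ of $E^*$. We claim that for $s,t\ge1$,
$$\begin{aligned}(T/(x_1,\dots,x_s))_{a,1}&=0\quad\text{if }a>2+4k/s,\\ (T/(y_1,\dots,y_t))_{1,b}&=0\quad\text{if }b>2+4k/t.\end{aligned}\tag{S.8}$$
Each quotient is $H_0$ of the subspace of $\mathcal W$ annihilated by the listed forms. These subspaces contain no rank-one matrix, so Lemma 1 applies.

- For $s=1$, it gives vanishing when $a>k$.
- For $s\ge2$, the rows lie in a space of dimension $e\le k/(s-1)\le2k/s$. So $e$ column combinations give $\kappa=0$, and the transposed Lemma 1 gives vanishing when $a>2e$.
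- In the second line, $x_1$ and at most $k/t$ further row combinations give $\kappa=0$. So vanishing holds when $b>2(1+k/t)$.

Call a monomial $x^\alpha$ *admissible* if $n_s=\sum_{i>s}\alpha_i\le2+4k/s$ for all $s\geq1$. Define admissible $y^\beta$ in the same way. Divisors of admissible monomials are admissible.

Suppose that $x^\alpha$ violates the bound at $s$, and let $y\in S_{0,1}$. Apply (S.8) to $y$ times the part of $x^\alpha$ in the variables $x_i$ with $i>s$. This rewrites $x^\alpha y$ in $T$ using lexicographically larger $x$-monomials. The rewriting terminates, so
$$T_{a,1}=\sum_\alpha x^\alpha T_{1,1},$$
where the sum is over admissible monomials of degree $a-1$. The same holds for $T_{1,b}$ with the $y^\beta$. Hence
$$T_{m,m}=\sum_\alpha x^\alpha T_{1,m}=\sum_{\alpha,\beta}x^\alpha y^\beta\,T_{1,1},$$
with $x^\alpha$ and $y^\beta$ admissible of degree $m-1$.

A monomial of given degree is determined by its nonincreasing sequence $(n_s)$. Since $d_1,d_2\le d$, the sequence $\min(n_s,2)$ has at most $d^2$ possibilities. The sequence $\max(n_s-2,0)$ has $2^{O(\sqrt k)}$ possibilities by Lemma 4. As $\dim T_{1,1}=d$, part (i) follows.

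### D.2 Part (ii)

Put $\mathcal N_1=\mathbb C^d$ and compute $\mathcal N_2$ directly. For a tensor $H$, let $H_i$ be its slice with first index $i$. For $j\ge2$,
$$H\in\mathcal N_{j+1}\iff H_i\in\mathcal N_j\ \text{ and }\ (H_i)_l=(H_l)_i\quad\text{for all }i,l .$$
Store only the matrices of the $d$ slice maps $\mathcal N_j\to\mathcal N_{j-1}$. Then $\mathcal N_{j+1}$ and its slice maps come from a linear system with $d\nu_j$ unknowns and at most $d^2\nu_{j-1}$ equations.

If some $\nu_j$ exceeds the bound in (i), stop, since the model is not regular. Otherwise continue to $m=\bar m(k)$ and apply Theorem 2(i). If $\nu_m=d$, take the span of the images under the slice maps, $m-2$ times in succession. This gives $\mathrm{span}\{\theta_\ell\theta_\ell^\top\}$. The total cost is $2^{O(\sqrt k)}d^{O(1)}$ operations.

For rational input, clear denominators and run the recursion modulo a prime. Each $\mathcal N_j$ with $j\le m$ is defined by an integer system with at most $d^m$ unknowns. Its dimension is unchanged unless the prime divides one fixed nonzero minor, which has at most $d^mN^{O(1)}$ bits. A random prime with $O(m\log d+\log N)$ bits avoids these minors with probability at least $0.9$.

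### D.3 Part (iii)

We reduce from Subset Sum, with positive integers $c=(c_1,\dots,c_\rho)^\top$ and target $c_0>0$. Under randomized ETH, this problem has no algorithm running in time $2^{o(\rho)}N^{O(1)}$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT, which uses two numbers per variable and per clause. We may assume that $\rho\geq3$ and that no subset of size at most two is a solution.

Let
$$\mathcal W_0=\{X=X^\top\in\mathbb C^{\rho\times\rho}:\ c_0X_{ii}=(Xc)_i\text{ for all }i\}.$$
A matrix $ww^\top$ lies in $\mathcal W_0$ exactly when $w_i(c_0w_i-c^\top w)=0$ for all $i$. So the rank-one elements of $\mathcal W_0$ are the multiples of $\mathbf 1_J\mathbf 1_J^\top$, where $J$ is a solution.

The space $\mathcal W_0$ has a basis $X_g$ indexed by the pairs $g=\{i,j\}$. The only nonzero block of $X_g$ is
$$\begin{pmatrix}c_j/(c_0-c_i)&1\\1&c_i/(c_0-c_j)\end{pmatrix},$$
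which is nonsingular because $c_i+c_j\ne c_0$.

*Construction.* For each $g$, write $X_g=\alpha_2\beta_3^\top+\alpha_3\beta_2^\top$ with rational vectors. Add two new coordinates private to $g$, with unit vectors $\alpha_0=\beta_0$ and $\alpha_1=\beta_1$. Put
$$a(t)=\sum_{i=0}^3t^i\alpha_i,\qquad b(t)=\sum_{i=0}^3t^i\beta_i,\qquad R(t)=a(t)b(t)^\top=\sum_{j=0}^6t^jD_j .$$
Thus $D_5=X_g$, and $D_6=\alpha_3\beta_3^\top$ has rank one. Let $\pi(t)=(t^2-1)(t^2-4)(t^2-9)=\sum_j\pi_jt^j$. At the six roots of $\pi$, the matrices $R(t)$ are a basis of
$$\mathcal G_g=\Big\{\sum_jh_jD_j:\sum_j\pi_jh_j=0\Big\}.$$
This space contains $X_g$, because $\pi_5=0$. Take all these matrices as the factors, so that $\mathcal W=\sum_g\mathcal G_g\supset\mathcal W_0$.

For $Y\in\mathcal W$, the two rows private to $g$ are $\sum_{i=0}^3h_i\beta_i^\top$ and $\sum_{i=0}^3h_{i+1}\beta_i^\top$. The private columns are the same sums with $\alpha_i$ in place of $\beta_i^\top$. If the private rows vanish, then $h_0=\dots=h_4=0$, and so $h_6=0$. Therefore an element with all private rows zero lies in $\mathcal W_0$. Since the $X_g$ are independent, the sum of the $\mathcal G_g$ is direct, and $d=3\rho(\rho-1)$.

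*Solvable instances.* The space $\mathcal W$ contains the additional real rank-one matrix $\mathbf 1_J\mathbf 1_J^\top$. So the model is not identifiable.

*Unsolvable instances.* Now every rank-one $Y\in\mathcal W$ has a nonzero private row for some $g$. In particular, no $D_6$ lies in $\mathcal W$. The two rows private to $g$ are proportional, so $(h_0,\dots,h_4)$ is a nonzero multiple of $(1,t,\dots,t^4)$ or of $(0,0,0,0,1)$.

In the second case, a nonzero row and a nonzero column meet in the entry $h_2=0$, which is impossible for rank one. In the first case, the first private row and column determine $Y$ as a multiple of $R(t)$. Since $R(t)-\pi(t)D_6\in\mathcal G_g$, we get $\pi(t)=0$.

Finally, let $\pi(t)=0$ and $Y=a(t)\dot b^\top+\dot a\,b(t)^\top\in\mathcal W$. After subtracting a multiple of $R(t)$, assume that $\dot a$ and $\dot b$ vanish in the first private coordinate. The first private row and column give $h_0=0$, $\dot b=\sum_ih_i\beta_i$ and $\dot a=\sum_ih_i\alpha_i$. The second private row gives $h_{i+1}=th_i+h_1t^i$, so $Y=h_1R'(t)$. Since $R'(t)-\pi'(t)D_6\in\mathcal G_g$ and $\pi'(t)\ne0$, we get $h_1=0$. The model is regular by Proposition 1.

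As $k\le d\le3\rho^2$, part (iii) follows. □

## E Proof of Theorem 4

Let $\mathcal C$ be the set of triples $(U,V,W)$ with unit columns that satisfy the bounds in Conditions 1 and 3, where $W$ is an orthonormal basis of the span of the $C_\ell$. This set is compact and does not depend on $n$, $p$ or $q$. By Theorem 2(i), $\Omega_m$ has nullity exactly $d$ throughout $\mathcal C$. Its smallest nonzero singular value is therefore continuous on $\mathcal C$, and bounded below there.

Work on the event that the ranks are correct. The rotated triple
$$(O_1U,\ O_2V,\ (O_2\otimes O_1)WO_3^\top)$$
lies in $\mathcal C$, and its last component is within $O_{\rm p}(\epsilon_n)$ of $\hat W$. Let $\Theta$ and $\mathcal P$ be its coefficient matrix and the projector onto its $\mathcal N_m$. The Davis–Kahan theorem gives $\|\hat{\mathcal P}-\mathcal P\|=O_{\rm p}(\epsilon_n)$.

Condition on the data. Then $\mathcal P\xi=\sum_\ell\gamma_\ell\theta_\ell^{\otimes m}$, where $\gamma$ is centred Gaussian. Its covariance is the inverse Gram matrix of the $\theta_\ell^{\otimes m}$, whose eigenvalues are bounded above and below on $\mathcal C$. The tensor $\mathcal P\xi'$ gives an independent copy $\gamma'$.

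Hence, for each $\zeta>0$, there is a $\delta>0$, uniform over $\mathcal C$, such that the following hold with probability at least $1-\zeta$:

- $\|\xi\|$, $\|\xi'\|$ and $\|g\|$ are at most $1/\delta$;
- all $|\gamma'_\ell|$, $|\theta_\ell^\top g|$ and $|\gamma_i/\gamma_i'-\gamma_j/\gamma_j'|$ with $i\ne j$ are at least $\delta$.

The exact contractions are $G=\Theta\,\mathrm{diag}\{\gamma_\ell(\theta_\ell^\top g)^{m-2}\}\Theta^\top$ and its analogue $G'$. On the event above, $(G')^{-1}$ is bounded, and
$$G(G')^{-1}=\Theta\,\mathrm{diag}(\gamma_\ell/\gamma'_\ell)\,\Theta^{-1}$$
has $\delta$-separated real eigenvalues. The matrices $\Theta$ and $\Theta^{-1}$ are bounded on $\mathcal C$. A small real perturbation therefore keeps the eigenvalues real and simple, and moves the eigenvectors by at most a constant times its size.

As $\zeta$ is arbitrary, $\hat\theta_\ell=\pm\theta_\ell+O_{\rm p}(\epsilon_n)$ after a permutation. Consequently
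$$\sum_i\hat\theta_{i\ell}\hat W_i=\pm(O_1u_\ell)(O_2v_\ell)^\top+O_{\rm p}(\epsilon_n).$$
The leading term has singular values $1,0,\dots,0$. So $\hat u_\ell=\pm O_1u_\ell+O_{\rm p}(\epsilon_n)$, and likewise for $\hat v_\ell$. Multiplying by $\hat P$ and $\hat Q$ and using Condition 2 completes the proof. □

## F Proofs of auxiliary lemmas

### F.1 Proof of Lemma 1

*Step 1: $\mathcal W=0$ and $s=0$.* This case is contained in the resolutions of Lascoux (1978) and Reiner and Roberts (2000). We give a short direct proof using a Laplacian, an idea that Friedman and Hanlon (1998) applied to chessboard complexes.

Give $S$ the inner product in which $\partial_i=\partial/\partial u_i$ and $\partial'_j=\partial/\partial v_j$ are adjoint to multiplication by the coordinates $u_i$ and $v_j$. Declare the $u_iv_j$ orthonormal in $L=S_{1,1}$. Let $e_{ij}$ be exterior multiplication by $u_iv_j$, with adjoint $\iota_{ij}$. Then
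$$\iota_{ij}e_{i'j'}+e_{i'j'}\iota_{ij}=\delta_{ii'}\delta_{jj'},\qquad D=\sum_{i,j}u_iv_j\,\iota_{ij}.$$
On $\Lambda^rL\otimes S_{a,b}$, with all products read as compositions of operators,
$$\begin{aligned}D^*D&=\sum e_{i'j'}\iota_{ij}\,(\partial_{i'}u_i)(\partial'_{j'}v_j),\\ DD^*&=ab-\sum e_{i'j'}\iota_{ij}\,(\partial_{i'}u_i-\delta_{ii'})(\partial'_{j'}v_j-\delta_{jj'}).\end{aligned}$$
Put $\phi_j=\sum_iu_i\iota_{ij}$ and $\psi_i=\sum_jv_j\iota_{ij}$. Adding the two lines and using $\sum e_{ij}\iota_{ij}=r$ gives
$$D^*D+DD^*=(ab-r)+\sum_j\phi_j^*\phi_j+\sum_i\psi_i^*\psi_i .$$
The homology is isomorphic to the kernel of this operator, and the kernel is zero when $ab>r$.

*Step 2: $s=0$.* Use induction on $\dim\mathcal W$, and suppose that $ab>r+\dim\mathcal W$. Choose $f\in S_{1,1}\setminus L$. By the induction hypothesis, $H_{r+1}^{a+i,b+i}(\mathcal W')=0$ for all $i\ge0$. By (S.2), every power of $f$ is then injective on $H_r^{a,b}(\mathcal W)$.

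A common zero $(u,v)$ of $L$ has $u\otimes v\in\mathcal W$, and hence $u\otimes v=0$. So $f$ vanishes at every such zero. By the Nullstellensatz, a power of $f$ lies in $(L)$, and that power annihilates the homology. Thus $H_r^{a,b}(\mathcal W)=0$.

*Step 3: $s\ge1$.* Use induction on $s$. If $x_1=0$, discard it. Otherwise apply the induction hypothesis to $\mathcal W_{x_1}$ and $x_2,\dots,x_s$. For $a'\ge a$ and $j\le r+1$,
$$a'\{(b-1)-(s-1)\}>j+(s-1)+\kappa ,$$
so $H_j^{a',b-1}(\mathcal W_{x_1})=0$. By (S.3) and (S.4), multiplication by $x_1$ embeds $H_r^{a',b}(\mathcal W)$ in $H_r^{a'+1,b}(\mathcal W)$ for every $a'\ge a$. By Step 2 these spaces vanish for large $a'$, so $H_r^{a,b}(\mathcal W)=0$. □

### F.2 Proof of Lemma 2

The ring $\bigoplus_jS_{j,j}$ is the determinantal ring of matrices of rank at most one. It is Cohen–Macaulay of dimension $2m+1$ (Bruns and Vetter, 1988), and its Hilbert series is
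$$\sum_j\binom{m+j}{m}^2t^j=\frac{\sum_j\binom mj^2t^j}{(1-t)^{2m+1}} .$$
The space $L$ has dimension at most $2m+1$ and has no zero on the associated projective variety. So a basis of $L$ is a linear system of parameters, and hence a regular sequence. The Hilbert series of the quotient is the numerator above. □

### F.3 Proof of Lemma 3

We use the maximal-rank argument of Flanders (1962). Put $\mathcal K_0=\mathcal K$. Choose $y_t$ to maximize $\lambda_t=\dim\mathcal K_{t-1}y_t$, and set $\mathcal K_t=\{X\in\mathcal K_{t-1}:Xy_t=0\}$. The maximizers form a nonempty Zariski-open set, so the $y_t$ can be chosen independent and $y_1$ as prescribed. The $\lambda_t$ are nonincreasing with sum at most $k$, so $\lambda_t\le k/t$.

Suppose that $X\in\mathcal K_t$ and $Xy\notin\mathcal K_{t-1}y_t$ for some $y$. Choose $X_1,\dots,X_{\lambda_t}\in\mathcal K_{t-1}$ with the $X_iy_t$ independent. For small $\epsilon\ne0$, the vectors $X_i(y_t+\epsilon y)$ and $X(y_t+\epsilon y)=\epsilon Xy$ are independent. This contradicts maximality. So all columns of $X$ lie in $\mathcal K_{t-1}y_t$. □

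### F.4 Proof of Lemma 4

View the sequence as a Young diagram. Each cell $(s,n)$ satisfies $sn\le K$, so the diagram is determined by its first $\lfloor\sqrt K\rfloor$ rows and columns. By symmetry it suffices to count the choices for those rows.

For $2^j\le\sqrt K$, the rows with $2^j\le s<2^{j+1}$ have at most
$$\binom{\lfloor K/2^j\rfloor+2^j}{2^j}\le(2eK/4^j)^{2^j}$$
possibilities. With $w_j=\sqrt K/2^j\ge1$, the logarithm of the product of these bounds is $\sqrt K\sum_jw_j^{-1}\log(2ew_j^2)$. The $w_j$ form a geometric sequence, so the sum is bounded by an absolute constant. □
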